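# A Shortest-Path Proof of the Parallelogram Inequality for Hereditary Regular Discrete 2-convex Functions

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fujishige and Tardella introduced hereditary regular discrete 2-convex (HRD2-convex) functions. These are functions on the integer lattice that satisfy a rounded midpoint inequality, where the rounding directions are inherited from a pair of points by the pairs aligned with it inside its box. We give a short, self-contained proof of their parallelogram inequality for this class. The main difficulty is to show that the corners of the parallelogram lie in the effective domain, and we settle it by one extremal choice of a shortest lattice path. We then derive their scalability and proximity theorems for the same class, with the proximity bound $n(k-1)$ in dimension $n$ and at scale $k$. The midpoint inequality is assumed only for pairs at $\ell_\infty$-distance at least two.

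**Keywords:** Discrete convex functions, discrete 2-convexity, parallelogram inequality, shortest paths, scalability, proximity

**MSC:** 90C27 · 90C25

## 1. Introduction

A convex function $f$ on $\mathbb{R}^n$ satisfies

$$f(x)+f(y)\ \ge\ f(x-d)+f(y+d) \tag{1.1}$$

whenever $d=t(x-y)$ with $0\le t\le 1$. On $\mathbb{Z}^n$ such a vector $d$ is rarely integral. One therefore splits $x-y$ into $\|x-y\|_\infty$ suitably ordered $\{0,\pm1\}$-vectors and lets $d$ be the sum of some of them. For this choice of $d$, (1.1) is called a *parallelogram inequality*.

Moriguchi, Murota, Tamura, and Tardella [3] proved parallelogram inequalities for discrete midpoint convex functions, together with scaling and proximity theorems. Tamura and Tsurumi [5] did the same for directed discrete midpoint convex functions. Fujishige and Tardella [1] extended all three results to HRD2-convex functions. Their central result is the parallelogram inequality [1, Theorem 6.4], from which they derive scalability [1, Theorem 6.7] and proximity [1, Theorem 6.8].

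For finite-valued $f$, the parallelogram inequality is a telescoping sum of midpoint inequalities. When $f$ may take the value $+\infty$, one must first show that the cancelled terms are finite, and this is where the work lies. It occupies a separate technical section in [3, Section 8.2], three propositions in [5, Propositions 4.2–4.4], and a three-stage iteration in [1, Lemma 6.3].

We replace this part by the following argument. Join $y$ to $x$ inside the effective domain by a shortest monotone path with $\{0,\pm1\}$-steps. Since the path has no shortcut, the midpoint inequality applies at each interior vertex. Using it, we can sort the steps and then permute them freely. Putting the first step next to the last one shows that the steps are exactly the required vectors.

The contribution is this argument, Lemma 3.1. The telescoping sum is taken from [3, 5, 1], and the deduction of proximity follows [1, 5]. Repeated halving, and straightening a decomposition by re-rounding pairs of its terms, go back to [3]. Sorting by pairwise rounding is also familiar from Sturmfels [4, Chapter 14] and Lam and Postnikov [2]. No result of these works is assumed below.

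Section 2 fixes the terminology. Section 3 proves the parallelogram inequality, and Section 4 derives scalability and proximity. Section 5 compares the proof with earlier ones, and Section 6 closes with a remark on the hypotheses.

## 2. Definitions

We write $[n]=\{1,\dots,n\}$, denote the $i$th component of $x$ by $x(i)$, and let $\langle\cdot,\cdot\rangle$ be the standard inner product. Functions $f:\mathbb{Z}^n\to\mathbb{R}\cup\{+\infty\}$ are assumed to have a nonempty effective domain $\mathrm{dom}(f)=\{x\mid f(x)<+\infty\}$.

### 2.1. Signed rounding

Let $\sigma\in\{+1,-1\}^n$ and $u\in\mathbb{R}^n$. The vector $\lceil u\rceil^\sigma$ is obtained by rounding $u(i)$ up if $\sigma(i)=+1$ and down if $\sigma(i)=-1$. The vector $\lfloor u\rfloor^\sigma$ is obtained by the opposite rule. Both operations commute with integer translations, and for $a,b\in\mathbb{Z}^n$ we have

$$a=\lceil\tfrac12(a+b)\rceil^\sigma,\ \ b=\lfloor\tfrac12(a+b)\rfloor^\sigma \iff \sigma(i)\big(a(i)-b(i)\big)\in\{0,1\}\quad(\forall i\in[n]). \tag{2.1}$$

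We call $\lceil\frac12(w+z)\rceil^\sigma$ and $\lfloor\frac12(w+z)\rfloor^\sigma$ the *rounded midpoints* of $w$ and $z$.

### 2.2. HRD2-convex functions

Let $B(x,y)$ be the smallest box in $\mathbb{Z}^n$ containing $x$ and $y$. Write $(w,z)\preceq(x,y)$ if $w,z\in B(x,y)$ and each $(w-z)(i)$ lies weakly between $0$ and $(x-y)(i)$. For $x\ge y$ this simply means $y\le z\le w\le x$.

An *orientation* assigns a sign vector $\sigma_{(x,y)}$ to every ordered pair of distinct points of $\mathrm{dom}(f)$. It is *locally hereditary* if the following holds for all such pairs.

**(H)** If $(w,z)\preceq(x,y)$, then $\sigma_{(w,z)}(i)=\sigma_{(x,y)}(i)$ for every $i$ with $w(i)\ne z(i)$.

The function $f$ is *HRD2-convex* with respect to a locally hereditary orientation if

$$f(x)+f(y)\ \ge\ f\big(\lceil\tfrac12(x+y)\rceil^{\sigma_{(x,y)}}\big)+f\big(\lfloor\tfrac12(x+y)\rfloor^{\sigma_{(x,y)}}\big) \tag{2.2}$$

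for all $x,y\in\mathrm{dom}(f)$ with $\|x-y\|_\infty\ge2$.

Our (H) is the weaker of the two forms offered in [1, Section 6.1]. That section also imposes (2.2) at distance one, whereas [1, Section 4] does not. The definition above covers every one of these readings.

Fix distinct $x,y\in\mathrm{dom}(f)$ and put $\sigma=\sigma_{(x,y)}$. By (H) and (2.2),

$$f(w)+f(z)\ \ge\ f\big(\lceil\tfrac12(w+z)\rceil^\sigma\big)+f\big(\lfloor\tfrac12(w+z)\rfloor^\sigma\big) \tag{2.3}$$

whenever $(w,z)\preceq(x,y)$ and $\|w-z\|_\infty\ge2$. Indeed, signs are irrelevant in the components where $w$ and $z$ agree, and (2.3) is trivial if $w$ or $z$ lies outside $\mathrm{dom}(f)$. In particular, if both points lie in $\mathrm{dom}(f)$, so do their rounded midpoints.

### 2.3. Decomposition of a difference

With $x,y,\sigma$ as above, put $m=\|x-y\|_\infty$. The *decomposition* of $x-y$ is the unique sequence $d_1,\dots,d_m$ such that

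$$x-y=d_1+\cdots+d_m,\qquad d_j(i)\in\{0,\ \mathrm{sgn}(x(i)-y(i))\}\quad(\forall i,j), \tag{2.4}$$

$$\sigma(i)d_1(i)\ge\sigma(i)d_2(i)\ge\cdots\ge\sigma(i)d_m(i)\qquad(\forall i). \tag{2.5}$$

In each component, (2.4) determines the entries and (2.5) determines their order. This is the decomposition (6.7)–(6.11) of [1]. For $J\subseteq[m]$ put $d_J=\sum_{j\in J}d_j$.

## 3. Parallelogram Inequalities

In this section $f$ is HRD2-convex, $x,y\in\mathrm{dom}(f)$ are distinct, and $\sigma$, $m$, $d_1,\dots,d_m$ are as in Section 2.3.

**Lemma 3.1:** *For every $J\subseteq[m]$ the point $y+d_J$ belongs to $\mathrm{dom}(f)$.*

*Proof.* Negating a component of all points, together with the corresponding sign in the orientation, preserves all the definitions. So assume $x\ge y$.

Call a sequence $y=p_0,p_1,\dots,p_\ell=x$ in $\mathrm{dom}(f)$ a *path* if its *steps* $e_j=p_j-p_{j-1}$ lie in $\{0,1\}^n$. A path exists. Start from the sequence $y,x$, and whenever two consecutive points are at distance $r\ge2$, insert a rounded midpoint. It lies between them, belongs to $\mathrm{dom}(f)$ by (2.3), and is at distance at most $\lceil r/2\rceil<r$ from both, so the process terminates.

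Let $\ell$ be the least number of steps in a path. Clearly $\ell\ge m$. Every shortest path satisfies

$$\|e_j+e_{j+1}\|_\infty=2\qquad(1\le j<\ell), \tag{3.1}$$

since otherwise $p_j$ could be deleted. Hence (2.3) gives the following rule.

> $(*)$ In a shortest path, replacing an interior point $p_j$ by either rounded midpoint of $p_{j-1}$ and $p_{j+1}$ yields a shortest path.

Choose a shortest path that maximizes $\sum_j\langle\sigma,p_j\rangle$. For $0<j<\ell$, each component $p_j(i)$ is a rounding of $\frac12(p_{j-1}(i)+p_{j+1}(i))$, and $\lceil\cdot\rceil^\sigma$ selects the rounding whose product with $\sigma(i)$ is largest. By $(*)$ and maximality, $p_j=\lceil\frac12(p_{j-1}+p_{j+1})\rceil^\sigma$. Subtracting $p_{j-1}$ and using (2.1), we get

$$\sigma(i)e_1(i)\ge\sigma(i)e_2(i)\ge\cdots\ge\sigma(i)e_\ell(i)\qquad(\forall i). \tag{3.2}$$

By (3.2) and (2.1), *any* two of these steps are the two signed roundings of their average. So in any path whose steps are a rearrangement of $e_1,\dots,e_\ell$, rule $(*)$ lets us interchange two adjacent steps. Consequently every rearrangement is the step sequence of a shortest path.

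If $\ell\ge2$, take a rearrangement in which $e_1$ and $e_\ell$ are adjacent. By (3.1), $e_1(i)=e_\ell(i)=1$ for some $i$. Then (3.2) forces $e_j(i)=1$ for all $j$, so $\ell=x(i)-y(i)\le m$. Thus $\ell=m$, which also holds when $\ell=1$.

The steps now satisfy (2.4) and (2.5), so $e_j=d_j$ for all $j$. A path that takes the steps indexed by $J$ first passes through $y+d_J$. □

**Theorem 3.2** (Parallelogram Inequality [1, Theorem 6.4]): *Let $f$ be HRD2-convex, let $x,y\in\mathrm{dom}(f)$ be distinct, and let $d_1,\dots,d_m$ be the decomposition of $x-y$. Then*

$$f(x)+f(y)\ \ge\ f(x-d_J)+f(y+d_J)\qquad(\forall J\subseteq[m]).$$

*Proof.* List the vectors $d_j$ with $j\in J$ as $a_1,\dots,a_p$ and the others as $b_1,\dots,b_q$. Define

$$F(s,t)=f(y+a_1+\cdots+a_s+b_1+\cdots+b_t)\qquad(0\le s\le p,\ 0\le t\le q).$$

All these values are finite by Lemma 3.1. By (2.5) and (2.1), $a_s$ and $b_t$ are the two signed roundings of their average. A component with $|x(i)-y(i)|=m$ shows that $\|a_s+b_t\|_\infty=2$. Hence (2.3) gives

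$$F(s,t)+F(s-1,t-1)\ \ge\ F(s,t-1)+F(s-1,t). \tag{3.3}$$

The sum of (3.3) over $s\in[p]$ and $t\in[q]$ telescopes to $F(p,q)+F(0,0)\ge F(0,q)+F(p,0)$, which is the assertion. □

## 4. Scalability and Proximity

For an integer $k\ge2$ with $\mathrm{dom}(f)\cap(k\mathbb{Z})^n\ne\emptyset$, put $f^k(x)=f(kx)$.

### 4.1. Scalability of HRD2-convex functions

We use the same summation on a different grid.

**Theorem 4.1** (Scalability [1, Theorem 6.7]): *If $f$ is HRD2-convex, then $f^k$ is HRD2-convex with respect to the orientation $\sigma^k_{(x,y)}=\sigma_{(kx,ky)}$. If $f$ also satisfies (2.2) at distance one, then so does $f^k$.*

*Proof.* The relation $(w,z)\preceq(x,y)$ implies $(kw,kz)\preceq(kx,ky)$. Thus $\sigma^k$ inherits (H), in either of the forms in [1].

Take $x,y\in\mathrm{dom}(f^k)$ with $\|x-y\|_\infty\ge2$. Put $\sigma=\sigma_{(kx,ky)}$, $a=\lceil\frac12(x-y)\rceil^\sigma$, $b=\lfloor\frac12(x-y)\rfloor^\sigma$, and

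$$F(s,t)=f(ky+sa+tb)\qquad(0\le s,t\le k).$$

We have $a+b=x-y$, and the components of $a$ and $b$ lie between $0$ and those of $x-y$. So all the grid points lie in $B(kx,ky)$, and (2.3) for the pair $(kx,ky)$ gives (3.3) for $s,t\in[k]$.

The decomposition of $kx-ky$ splits into blocks of $k$ equal vectors. Taking $s$ vectors from each block gives the sum $s(x-y)$, so $F(s,s)$ is finite by Lemma 3.1. For $s>t$, (3.3) gives

$$F(s,t+1)+F(s-1,t)\ \ge\ F(s,t)+F(s-1,t+1).$$

By induction on $s-t$, the value $F(s,t)$ is finite. The case $s<t$ is symmetric. Summing (3.3) now yields

$$f^k(x)+f^k(y)\ \ge\ f^k(y+a)+f^k(y+b),$$

which is (2.2) for $f^k$.

If $f$ satisfies (2.2) at distance one, then (2.3) also holds at distance one, and the same argument applies when $\|x-y\|_\infty=1$. □

### 4.2. Proximity for HRD2-convex functions

The following deduction is that of [1].

**Theorem 4.2** (Proximity [1, Theorem 6.8]): *Let $f$ be HRD2-convex, and let $\hat x\in\mathrm{dom}(f^k)$ satisfy $f^k(\hat x)\le f^k(\hat x+d)$ for all $d\in\{0,\pm1\}^n$. Then $f$ has a minimizer $x^*$ with $\|k\hat x-x^*\|_\infty\le n(k-1)$.*

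*Proof.* Put $x=k\hat x$, and let $y\in\mathrm{dom}(f)$ satisfy $m=\|x-y\|_\infty>n(k-1)$. Along the decomposition $d_1,\dots,d_m$ of $x-y$, each component changes its value at most once, and a component with $|x(i)-y(i)|=m$ never changes. So the sequence contains at most $n$ distinct vectors, and one of them, say $d$, occurs at least $k$ times. Theorem 3.2 and the assumption on $\hat x$ give

$$f(x)+f(y)\ \ge\ f(x-kd)+f(y+kd)\ \ge\ f(x)+f(y+kd).$$

Thus $f(y+kd)\le f(y)$, while $\|x-(y+kd)\|_\infty\le m-k$. By repetition we reach the finite set $\{z\in\mathbb{Z}^n\mid\|x-z\|_\infty\le n(k-1)\}$ without increasing $f$. A minimizer of $f$ on this set is therefore a global minimizer. □

## 5. Comparison with Earlier Proofs

The constant orientation $(+1,\dots,+1)$ gives the globally discrete midpoint convex functions of [3]. Taking $\sigma_{(x,y)}(i)=+1$ exactly when $x(i)\ge y(i)$ gives the directed discrete midpoint convex functions of [5]. Both orientations satisfy (H), so Lemma 3.1 contains the parallelogram properties [3, Theorem 2.7] and [5, Theorem 4.1].

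For the directed orientation, the two rounded halves of $x-y$ are $d_1+d_3+\cdots$ and $d_2+d_4+\cdots$. The induction in [5] rests on this identity. It fails for other orientations, and this affects the halving arguments in the preprint [1].

**Example 1:** Let $f\equiv0$ on $\mathbb{Z}^2$ with the constant orientation $(+1,+1)$, and let $x=(3,-3)$ and $y=(0,0)$. Then $d_1=d_2=d_3=(1,-1)$, but the rounded halves of $x-y$ are $(2,-1)$ and $(1,-2)$. Neither is a multiple of $(1,-1)$, contrary to [1, Lemma 6.6], which is used there to prove scalability. Moreover, the iteration $z\leftarrow\lfloor\frac12(x+z)\rfloor^\sigma$ in Step (I) of the proof of [1, Lemma 6.3] runs through $(0,0)$, $(1,-2)$, $(2,-3)$. It does not end at $x-d_1=(2,-2)$, as is asserted there.

The three theorems of [1] remain true, as Sections 3 and 4 show. Example 1 concerns only the May 2020 preprint. We have not consulted the journal version.

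In Lemma 3.1, halving serves only to produce *some* path, so its outcome never has to be tracked. The minimality of the path then identifies the steps. This removes the need for recursive descriptions of the decomposition, for any distinction between even and odd distances, and for the rounding formulas of [1, Lemmas 6.5 and 6.6].

## 6. Concluding Remarks

The proofs apply under a slightly weaker hypothesis. Keep (H), require (2.2) only at distance exactly two, and at larger distances require only that both rounded midpoints belong to $\mathrm{dom}(f)$. The indicator function of $\mathrm{dom}(f)$ is then HRD2-convex, so Lemma 3.1 still holds. The proof of Theorem 3.2 uses function values only through (2.3) at distance two. Hence the conclusions of Theorems 3.2 and 4.2 remain valid.

This larger class is also closed under scaling. To see this, apply Theorem 4.1 to the indicator function, and apply its proof with $\|x-y\|_\infty=2$ to $f$. For the constant orientation $(+1,\dots,+1)$, we recover the corresponding results of [3] on locally discrete midpoint convex functions.

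## References

Statement numbers refer to the preprint version of [1] and to the arXiv versions of [3] and [5].

[1] S. Fujishige and F. Tardella: Discrete 2-convex functions. Preprint RIMS-1916, Kyoto University, May 2020. Journal version: *Mathematical Programming* **195** (2022) 831–854.

[2] T. Lam and A. Postnikov: Alcoved polytopes, I. *Discrete & Computational Geometry* **38** (2007) 453–478.

[3] S. Moriguchi, K. Murota, A. Tamura, and F. Tardella: Discrete midpoint convexity. *Mathematics of Operations Research* **45** (2020) 99–128. arXiv:1708.04579.

[4] B. Sturmfels: *Gröbner Bases and Convex Polytopes* (American Mathematical Society, Providence, 1996).

[5] A. Tamura and K. Tsurumi: Directed discrete midpoint convexity. *Japan Journal of Industrial and Applied Mathematics* **38** (2021) 1–37. arXiv:2001.11676.
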